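\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Avg}{Avg}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\w{\mathbf{w}}
\def\e{\mathbf{e}}
\def\g{\mathbf{g}}
\def\vv{\mathbf{v}}
\def\cc{\mathbf{c}}
\def\Y{\mathbf{Y}}
\def\bxi{\boldsymbol{\xi}}
\def\xh{\hat{\mathbf{x}}}
\def\X{\mathcal{X}}
\def\I{\mathcal{I}}
\def\U{\mathcal{U}}
\def\W{\mathcal{W}}
\def\K{\mathcal{K}}
\def\R{\mathbb{R}}
\def\Ex{\mathbb{E}}
\def\Oh{\mathcal{O}}
\def\Reg{\mathbf{Reg}_T}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}

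\begin{document}

\title{The Price of Private Regularizers in High-Dimensional Online Learning\\ over Dynamic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $N$ networked nodes hold private smooth strongly convex costs and share one non-smooth regularizer, a dynamic regret of $\Oh(\log(T)(1+C_T))$ is achievable, where $C_T$ is the path length of the minimizers. We ask what remains of this guarantee when each node also has a convex $\sigma$-Lipschitz regularizer of its own. Normalize the strong convexity and the other Lipschitz constants to one, and let $\sigma\le1$. On every network with $N\ge2$, every randomized algorithm with $b$-bit messages has worst-case regret $\Omega((\sigma T)^{1/4}C^{3/4})$ under a path length budget $1\le C\le\sigma T$, provided that the dimension is at least of order $(\sigma T/C)^{3/2}\log(NTb)$. This holds even if the regularizers never change and the smooth cost is known to all nodes. We also give a deterministic algorithm that attains this rate, up to an additive $\Oh(\log(T)(1+C_T))$, on any fixed uniformly strongly connected network. It solves local convex subproblems, sends messages of length nearly linear in the dimension, and does not know $C_T$. For $\sigma=1$ and $1\le C\le T/(NB)$, the two bounds identify the high-dimensional minimax regret over the worst $B$-connected networks as $\Theta(T^{1/4}(NBC)^{3/4})$, with absolute constants.
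\end{abstract}

\begin{IEEEkeywords}
Dynamic regret, distributed optimization, online convex optimization, lower bounds, pointer chasing.
\end{IEEEkeywords}

\section{Introduction}
Sensor and robotic networks often have to follow the minimizer of a drifting objective while their links come and go. The objective typically combines smooth data-fitting costs with non-smooth penalties. Some penalties, such as a sparsity prior, are agreed upon beforehand. Others are local, such as the exact penalty for an operating constraint that only one node knows.

Dixit, Bedi, and Rajawat \cite{dixit} treated penalties of the first kind. For private smooth strongly convex costs and a common regularizer, their distributed proximal online gradient descent (DP-OGD) algorithm has dynamic regret $\Oh(\log(T)(1+C_T))$ over $T$ slots, which is within a logarithm of the centralized rate \cite{mokhtari}. We study how far this result extends to penalties of the second kind. For a centralized learner that sees the whole objective, the distinction is immaterial. We show that over a network it changes the dependence on $T$ from at most logarithmic to polynomial, and we find the exponent.

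Later distributed bounds that are linear in $C_T$ continue to require smooth private costs. Gradient tracking trades the logarithm for a gradient variation term \cite{zhang}, and $\Oh(1+C_T)$ is possible if a growing number of consensus steps fits within one slot \cite{eshraghi}. For non-smooth private costs, distributed mirror descent gives $\Oh(\sqrt{T(1+C_T)})$ \cite{shahrampour}. The proximal method of \cite{bastianello} allows node-specific regularizers and reaches a neighborhood of the optimal trajectory. In the centralized setting, strong convexity alone yields the rate $T^{1/3}C_T^{2/3}$ against arbitrary comparators, up to logarithmic and dimension-dependent factors \cite{baby}. A centralized bound of order $\log(T)(1+C_T)$ without smoothness is stated in \cite{hou}. We do not use it, and our lower bound excludes any dimension-free counterpart with bounded messages. On the converse side, the lower bound of \cite{yang} is linear in $C_T$, while the network lower bounds of \cite{wan,syang} concern static regret.

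Private non-smooth terms are known to be costly in static optimization. Arjevani and Shamir \cite{arjevani} split a chain of absolute values between two machines. They showed that $\Omega(1/\sqrt{\mu\varepsilon})$ rounds are needed to reach accuracy $\varepsilon$ on $\mu$-strongly convex problems, for algorithms that obey a span condition; see \cite{scaman} for networks. Building on \cite{woodworth}, Alghunaim \emph{et al.} \cite{alghunaim} showed that proximal gradient methods can converge linearly with a common regularizer but not with node-specific ones. These are the closest predecessors of the present work. They do not yield a growing regret, since their bound of order $1/k^2$ on the optimality gap after $k$ rounds is summable.

Our lower bound starts from the chain of \cite{arjevani} and adds two ingredients. First, the chain is encoded by pointer chasing \cite{nisan} on the vertices of two fixed polyhedra. The same regularizers then remain hard throughout the horizon, whatever the messages contain. Second, the smooth cost is tilted in one new orthogonal direction after another, in the manner of classical non-smooth lower bounds \cite{nemirovski}. The tilts leave the minimizer exactly in place, so they turn estimation error into regret without spending any path length.

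Our contributions are (a) a lower bound of order $(\sigma T)^{1/4}C_T^{3/4}$ for all algorithms with bounded messages in high dimension, and (b) an algorithm that matches it, including the dependence on the delay for the worst networks, in the regime specified in Corollary~\ref{cor}. Table~\ref{table} compares the rates. Sec.~\ref{secprob} sets up the problem, Sec.~\ref{secalg} describes the algorithm, and Sec.~\ref{secperf} bounds its regret. The lower bound is developed in Sec.~\ref{seclow}, and Sec.~\ref{secconc} concludes.

\emph{Notation:} Vectors are in boldface and sets in calligraphic font. Time indices are subscripts and node indices are superscripts. The norm is Euclidean, $\Pi_{\mathcal S}$ is the projection onto $\mathcal S$, $1_{\mathcal S}$ is its convex indicator, and $(u)_+:=\max\{u,0\}$. We write $\prox^\alpha_\chi(\z):=\argmin_\y \chi(\y)+\frac1{2\alpha}\norm{\y-\z}^2$. In the numbered results and their proofs, asymptotic notation hides absolute constants only.

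\begin{table*}
\centering
\caption{Dynamic regret on a fixed network with fixed regularity constants ($V_T$ is a gradient variation)}\label{table}
\begin{tabular}{cccc}
\hline
Reference & Private non-smooth terms & Main conditions & Dynamic regret\\
\hline
\cite{dixit} & No & Strongly convex & $\Oh(\log(T)(1+C_T))$\\
\cite{zhang} & No & Strongly convex, static graph, no regularizer & $\Oh(1+C_T+V_T)$\\
\cite{shahrampour} & Yes & Convex, static graph, $C_T$ known & $\Oh(\sqrt{T(1+C_T)})$\\
Theorem \ref{thmup} & Yes & Strongly convex, local subproblems solved & $\Oh(1+T^{1/4}C_T^{3/4})$\\
Theorem \ref{thmlow} & Yes & Strongly convex, bounded messages, high dimension & $\Omega(T^{1/4}C_T^{3/4})$\\
\hline
\end{tabular}
\end{table*}

\section{Problem Formulation}\label{secprob}
There are $N\ge2$ nodes and $T\ge2$ time slots. The directed links available in slot $t$ form the set $\mathcal E_t$, which is fixed independently of the losses. The nodes track
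\begin{align}
\x_t^\star&:=\argmin_{\x\in\X}\ \ell_t(\x),\qquad \ell_t:=\frac1N\sum_{i=1}^N\ell_t^i,\tag{$\mathcal P$}\\
\ell_t^i&:=f_t^i+h_t+r_t^i,\nonumber
\end{align}
where $\X\subset\R^n$ is closed and convex. The cost $f_t^i$ is private, $L$-smooth, and $\mu$-strongly convex, and the regularizer $h_t$ is common to all nodes. Both are $M$-Lipschitz on $\X$. The new term $r_t^i$ is a private convex $\sigma$-Lipschitz regularizer. Setting $r_t^i=0$ gives the problem of \cite{dixit} with a fixed domain.

In slot $t$, node $i$ first plays $\x_t^i\in\X$. It then receives the functions $(f_t^i,h_t,r_t^i)$ in full. Finally, it sends a string of $b$ bits to every $j$ with $(i,j)\in\mathcal E_t$. An \emph{algorithm} is any rule that computes each node's actions and messages from its identity, from what it has seen, and from random bits, which may be shared. Local computation is unrestricted. Sending different messages to different neighbors is covered by replacing $b$ with $Nb$. Some limit on $b$ is needed, since otherwise the nodes could exchange their functions and nothing would be private.

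The dynamic regret and the path length are
\begin{align}
\Reg&:=\frac1N\sum_{t=1}^T\sum_{i=1}^N[\ell_t(\x_t^i)-\ell_t(\x_t^\star)],\\
C_T&:=\sum_{t=2}^T\norm{\x_t^\star-\x_{t-1}^\star}.
\end{align}
Node $i$ \emph{reaches} node $j$ within a set of slots if there is a path from $i$ to $j$ whose links are available at strictly increasing times in that set. We denote by $D$ a number of consecutive slots within which every node reaches every other node.

\section{Proposed Distributed Algorithm}\label{secalg}
\subsection{Motivation}
The last step of a DP-OGD iteration applies the proximal operator of the entire non-smooth part. No node can evaluate this operator once the $r_t^i$ are present. Using $k$ network averages, however, the nodes can locate the minimizer of one frozen loss to within a distance of order $\sigma/k$. We call such a point an \emph{anchor}.

Playing the anchor for the next $k$ slots may cost $k$ times its distance to the minimizer. Running online gradient descent (OGD) \cite{zinkevich} around it reduces this factor to $\sqrt k$. This suggests a regret of order $\sigma T/k^{3/2}+\sqrt k\,C_T$, whose minimum over $k$ is of order $(\sigma T)^{1/4}C_T^{3/4}$. The difficulty is that the OGD step-size must match the drift, which is unknown and may be very uneven. We therefore run all dyadic values of $k$ together, on geometric blocks as in \cite{daniely}, and select among them by an elimination rule.

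\subsection{The Anchored OGD Algorithm}
The nodes know $\X,N,T,D,\mu,L,M$, and $\sigma$. Define
\begin{align}
&G:=3M,\qquad \lambda:=108\sigma/\mu,\qquad \epsilon:=\sigma/(2T^2),\nonumber\\
&\nu:=\lfloor\log_4(M/\sigma)\rfloor,\qquad J_0:=\lceil12L/\mu\rceil,\nonumber\\
&k_0:=\max\{1,2\nu J_0\}.\label{k0}
\end{align}

\subsubsection{Averaging}
To average vectors $\y^1,\dots,\y^N$, each node rounds its coordinates toward zero to multiples of $\epsilon/\sqrt n$. The rounded vectors are flooded for $D$ slots. All nodes then compute the same mean $\Avg(\y^i)$. It is within $\epsilon$ of the exact mean and has norm at most $\max_i\norm{\y^i}$. Function values are averaged in the same way with accuracy $\lambda\epsilon$, after subtracting constants so that $\ell_t^i(\mathbf 0)=0$.

\subsubsection{Anchors}
Fix the losses of one slot and omit the time index. Let $\psi:=h+\frac\mu2\norm{\cdot}^2+1_\X$ and $\phi^i:=f^i+r^i-\frac\mu2\norm{\cdot}^2$, and define
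\begin{align*}
X(\y)&:=\argmin_\x\ \psi(\x)+\ip{\y,\x},\\
\chi^i(\y)&:=\max_{\x\in\X}\{\ip{\y,\x}-\phi^i(\x)\}+1_{\{\norm{\y}\le4M\}}.
\end{align*}
Every node knows the map $X$, and node $i$ knows $\chi^i$. A \emph{run of length $J$} is an instance of the fast dual proximal gradient method \cite{beck}. Starting from $\z_0^i=\y_0^i$, it performs
\begin{subequations}\label{dual}
\begin{align}
\y_j^i&=\prox^\mu_{\chi^i}\big(\z_{j-1}^i+\mu X(\Avg(\z^i_{j-1}))\big),\\
\z_j^i&=\y_j^i+\tfrac{j-1}{j+2}(\y_j^i-\y_{j-1}^i)
\end{align}
\end{subequations}
for $1\le j<J$, and outputs $X(\Avg(\y^i_{J-1}))$. It uses $J$ averages.

For $k\ge k_0$, the \emph{solver with budget $k$} makes $\nu$ runs of length $J_0$, followed by one run of length $k-\nu J_0$, and returns the last output. The first run starts from $\y_0^i=\mathbf 0$. Every later run starts from $\y_0^i=\nabla f^i(\tilde\x)-\mu\tilde\x$, where $\tilde\x$ is the preceding output.

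\subsubsection{Rounds and blocks}
Divide time into stages of $D$ slots. Following a standard device for delayed feedback \cite{weinberger}, we run two separate copies of the algorithm. One plays in the odd stages and communicates in the even stages, and the other does the opposite. A \emph{round} of a copy consists of a playing stage and the following communication stage. All nodes play the same point throughout a playing stage. Let $\hat\ell_s^i$ and $\hat\ell_s$ be the means of $\ell_t^i$ and $\ell_t$ over the playing stage of round $s$.

The \emph{levels} are the numbers $k=k_0,2k_0,4k_0,\dots$ not exceeding $T$. The \emph{blocks} of level $k$ are the sets of rounds $\{qk+1,\dots,(q+1)k\}$ for $q\ge0$. A block $\I$ is \emph{active} if $q\ge1$, and then $\I^-$ denotes its predecessor at the same level. During $\I^-$, the solver with budget $k$ is applied to the loss of the first slot of $\I^-$, at a pace of one average per round. Its output is the anchor $\cc_\I$.

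During $\I$, level $k$ maintains a candidate $\xh_{s,k}$, which starts at $\cc_\I$ and follows
\begin{align}
\xh_{s+1,k}&=\Pi_{\X_\I}(\xh_{s,k}-\alpha_k\g_{s,k}),\label{ogd}\\
\X_\I&:=\{\x\in\X:\norm{\x-\cc_\I}\le2\delta_k\}.\nonumber
\end{align}
Here $\g_{s,k}$ is the result of applying $\Avg$ to subgradients of the $\hat\ell_s^i$ at $\xh_{s,k}$. The radius, step-size, and elimination threshold are
\begin{align*}
\delta_k:=\frac\lambda k,\qquad \alpha_k:=\frac{\delta_k}{G\sqrt k},\qquad \tau_k:=\frac{9G\lambda}{\sqrt k}.
\end{align*}
Algorithm~\ref{algo} lists the steps. A discarded block continues to be updated but is no longer played. All averages of a round are flooded together.

\begin{algorithm}
\caption{Anchored OGD (one of the two copies)}\label{algo}
\begin{algorithmic}[1]
\FOR{$s=1,2,\dots$}
\STATE \textbf{Initialize} each active block $\I$ that starts at $s$ with candidate $\cc_\I$ and score $0$
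\STATE \textbf{Select} the longest active, undiscarded block containing $s$ and play its candidate (play $\mathbf 0$ if $s\le k_0$)
\STATE \textbf{Get} $\g_{s,k}$ and $\tilde\ell_{s,k}:=\Avg(\hat\ell_s^i(\xh_{s,k}))$ for all levels $k<s$, and advance the solver of every level
\FOR{each active block $\I\ni s$, with $k=|\I|$}
\STATE \textbf{Update} the candidate by \eqref{ogd}
\STATE \textbf{Add} $\tilde\ell_{s,k}-\min_{k'}\tilde\ell_{s,k'}$ to the score of $\I$
\STATE \textbf{Discard} $\I$ if $k>k_0$ and its score exceeds $\tau_k$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}\label{secperf}
\subsection{Preliminaries}
We extend the problem beyond slot $T$ by repeating the last losses. This leaves the path length unchanged and cannot reduce the regret. Fix one copy. Let $\xh_s^\star$ be the minimizer in the first slot of round $s$. Let $p_s$ be the path length from that slot to the first slot of round $s+1$, so that $\sum_sp_s\le C_T$. Playing $\x$ in round $s$ incurs regret $D\rho_s(\x)$, where
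\begin{align}
\rho_s(\x):=\hat\ell_s(\x)-\frac1D\sum_t\ell_t(\x_t^\star)
\end{align}
and the sum is over the playing stage. For an active block $\I$ of level $k$, put $P_\I:=\sum_{s\in\I^-\cup\I}p_s$. We call $\I$ \emph{calm} if $P_\I\le\delta_k$.

\subsection{Assumptions}
\begin{assum}\label{asm}
The set $\X$ contains the origin. Each $f_t^i$ is convex and differentiable on $\R^n$, and is $L$-smooth and $\mu$-strongly convex on $\X$, where $L\ge\mu>0$.
\end{assum}
\begin{assum}\label{alip}
On $\X$, we have $\norm{\nabla f_t^i}\le M$. The functions $h_t$ and $r_t^i$ are convex on $\R^n$, with Lipschitz constants $M$ and $\sigma$ respectively, where $0<\sigma\le M$.
\end{assum}
\begin{assum}\label{anet}
Every node reaches every other node within any $D$ consecutive slots.
\end{assum}

Strong convexity and the gradient bound imply that $\X$ has diameter at most $R:=2M/\mu$. Each $\ell_t^i$ is $G$-Lipschitz on $\X$, and hence
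\begin{align}\label{rho}
0\le\rho_s(\x)\le G\min\{R,\ \norm{\x-\xh_s^\star}+p_s\},\quad \x\in\X.
\end{align}
The $B$-connected networks of \cite{dixit} are those in which the links of each successive window of $B$ slots form a strongly connected graph. They satisfy Assumption~\ref{anet} with $D=NB$. Indeed, $NB$ consecutive slots contain $N-1$ full windows, and each window informs a new node until all are informed.

\subsection{Regret Bounds}
The first lemma controls the anchors. Because of the restarts, their accuracy depends on $\sigma$ rather than on $M$.

\begin{lem}\label{lemsolve}
Under Assumptions \ref{asm}--\ref{anet}, the solver with budget $k\in[k_0,T]$ returns a point of $\X$ within distance $\delta_k$ of the minimizer of the loss to which it is applied.
\end{lem}

The proof is in Appendix~\ref{appsolve}. The next lemma, proved in Appendix~\ref{appup}, shows that a block can be discarded only if the minimizer has moved appreciably.

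\begin{lem}\label{lemblock}
Under Assumptions \ref{asm}--\ref{anet}, let $\I$ be an active block of level $k$. If $\I$ is calm, then $\sum_{s\in\I}\rho_s(\xh_{s,k})\le\tau_k$ and $\I$ is never discarded. Otherwise, $\rho_s(\xh_{s,k})\le4GP_\I$ for all $s\in\I$.
\end{lem}

Charging the discarded blocks to the path length gives the upper bound, which is also proved in Appendix~\ref{appup}.

\begin{thm}\label{thmup}
Under Assumptions \ref{asm}--\ref{anet}, anchored OGD uses messages of $\Oh(Nn\log(T)\log(nTM/\sigma))$ bits and satisfies
\begin{align}
\Reg\le\Oh\bigg(&MDk_0\Big(\frac M\mu+C_T\Big)\nonumber\\
&+M\Big(\frac{\sigma T}\mu\Big)^{1/4}(DC_T)^{3/4}\bigg),\label{upper}
\end{align}
where $k_0=\Oh(1+\frac L\mu\log\frac M\sigma)$ is defined in \eqref{k0}.
\end{thm}

If $\sigma=M$, then $k_0=1$, and \eqref{upper} involves neither a logarithm nor $L$. If there are no private regularizers, the choice $\sigma=M/T$ recovers the rate $\Oh(\log(T)(1+C_T))$ of \cite{dixit}.

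Flooding can be replaced by the doubly stochastic consensus steps of \cite{dixit}, which carry one real vector per slot. The mean of the rounded inputs lies on a known grid, and consensus converges geometrically \cite{nedic}. On a fixed network, rounding to that grid after $\Oh(\log(nTM/\sigma))$ steps therefore recovers the mean exactly. A round needs $\Oh(\log T)$ averages, so \eqref{upper} then holds with $D=\Oh(\log(T)\log(nTM/\sigma))$, where the constant depends on the network.

\section{Lower Bound}\label{seclow}
We now show that the second term of \eqref{upper} cannot be avoided. The network enters through the following condition.

\begin{assum}\label{asep}
Time is divided into consecutive \emph{phases} of $\Delta$ slots. There are disjoint sets $\U,\W$ of at least $N/4$ nodes each, such that no node of either set reaches a node of the other within the first $\Delta-1$ slots of any phase.
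\end{assum}

Every network, including the complete graph, satisfies this condition with $\Delta=1$.

\subsection{The Hard Instance}
Fix an integer $K$ with $1\le K\le T/\Delta$, and set
\begin{align*}
m:=(5NTb)^4,\quad d:=\lceil256K^2\ln m\rceil,\quad \theta:=\frac{\sigma}{64\mu K^{3/2}}.
\end{align*}
Choose unit vectors $\vv_1,\dots,\vv_m\in\R^d$ with
\begin{align}\label{incoh}
|\ip{\vv_a,\vv_{a'}}|\le\frac1{8K}\qquad(a\ne a').
\end{align}
Such vectors exist by the union bound: by Hoeffding's inequality, two independent uniform points of $\{\pm d^{-1/2}\}^d$ violate \eqref{incoh} with probability at most $2e^{-d/(128K^2)}\le2/m^2$.

Let $n\ge2Kd$, and let $\X$ be the ball of radius $M/(2\mu)$ about the origin. Split the first $2Kd$ coordinates of $\x$ into \emph{layers} $\x_{[1]},\dots,\x_{[2K]}\in\R^d$.

\subsubsection{Regularizers}
Draw independent uniformly random functions $\pi_1,\dots,\pi_{2K-1}$ from $\{1,\dots,m\}$ to itself, which we call \emph{tables}. Define
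\begin{align*}
\mathcal V_j&:=\conv\{\theta(\vv_a,\vv_{\pi_j(a)}):1\le a\le m\},\\
\K_\U&:=\{\x:(\x_{[j]},\x_{[j+1]})\in\mathcal V_j\text{ for all odd }j<2K\},\\
\K_\W&:=\{\x:(\x_{[j]},\x_{[j+1]})\in\mathcal V_j\text{ for all even }j<2K\}.
\end{align*}
The regularizers do not depend on time and are given by
\begin{align}
r^i(\x)&:=\begin{cases}\frac{\sigma N}{4|\U|}\dist(\x,\K_\U),&i\in\U,\\[2pt]
\frac{\sigma N}{4|\W|}\dist(\x,\K_\W),&i\in\W,\\ 0,&\text{otherwise},\end{cases}\\
h(\x)&:=\frac M{16}\max_{j}\big(\norm{\x_{[j]}}-\theta\big)_+.
\end{align}

\subsubsection{Smooth costs}
Group the phases into $Q:=\lfloor T/(K\Delta)\rfloor$ \emph{epochs} of $K$ phases each. In every epoch, draw a fresh uniform pointer $a_1\in\{1,\dots,m\}$ and let $a_{j+1}:=\pi_j(a_j)$. Let $\e_j\in\R^n$ equal $\vv_{a_j}$ in layer $j$ and zero elsewhere. Throughout phase $q$ of the epoch, put
\begin{align}\label{tilt}
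\w_t:=(4K-1)\mu\theta\,\e_1+\frac M{16}\e_{2q}.
\end{align}
Set $f_t^i(\x):=\frac\mu2\norm\x^2-\ip{\w_t^i,\x}$, where $\w_t^i:=N\w_t/|\U|$ for $i\in\U$ and $\w_t^i:=\mathbf 0$ otherwise. If $\Delta=1$, we instead take $\w_t^i:=\w_t$ for all $i$. After the last epoch, the final losses are repeated.

Since $\norm{\w_t}\le M/8$, we have $\norm{\w_t^i}\le M/2$. Thus Assumptions \ref{asm}--\ref{alip} hold for every $L\ge\mu$. The first term of \eqref{tilt} pulls the first layer to $\theta\vv_{a_1}$, and the two private penalties pass this pull from layer to layer. The second term is the tilt, which tests whether a node knows $a_{2q}$.

\subsection{Regret of Arbitrary Algorithms}
Let $\Pi$ be the projection of $\R^d$ onto the ball of radius $\theta$ about the origin. We say that $\x$ \emph{names} $a$ in layer $j$ if $\ip{\vv_a,\Pi\x_{[j]}}>3\theta/4$. By \eqref{incoh}, $\norm{\vv_a+\vv_{a'}}\le3/2$ for $a\ne a'$, so a point names at most one pointer in each layer.

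\begin{lem}\label{lemgeom}
In every slot of an epoch, $\x_t^\star=\x^\circ:=\theta\sum_{j=1}^{2K}\e_j$. If $t$ lies in phase $q$ and $\x$ does not name $a_{2q}$ in layer $2q$, then $\ell_t(\x)-\ell_t(\x_t^\star)\ge M\theta/64$.
\end{lem}

The proof, given in Appendix~\ref{appgeom}, exhibits explicit dual certificates. The next lemma says that the nodes cannot get ahead of the tests, even with all that they have exchanged in earlier epochs. It is proved in Appendix~\ref{apppointer}.

\begin{lem}\label{lempointer}
Under Assumption~\ref{asep}, fix any algorithm, any epoch, and $1\le q\le q'\le K$. An action played by a node of $\W$ in phase $q$ names $a_{2q'}$ in layer $2q'$ with probability at most $1/2$.
\end{lem}

These two lemmas yield the main result, whose proof is completed in Appendix~\ref{applow}.

\begin{thm}\label{thmlow}
There is an absolute constant $c_0$ for which the following holds. Let Assumption~\ref{asep} hold, let $0<\sigma\le M$ and $L\ge\mu>0$, and suppose that
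\begin{align}\label{range}
\frac{\sigma\Delta}{\mu T}\le C\le\frac{\sigma T}{\mu\Delta},\quad
n\ge c_0\Big(\frac{\sigma T}{\mu\Delta C}\Big)^{3/2}\log(NTb).
\end{align}
Let $\X$ be the ball of radius $M/(2\mu)$ about the origin. For every randomized algorithm with $b$-bit messages, there is a loss sequence, fixed in advance and satisfying Assumptions \ref{asm}--\ref{alip} and $C_T\le C$, on which
\begin{align}\label{lower}
\Ex[\Reg]\ge2^{-16}M\Big(\frac{\sigma T}\mu\Big)^{1/4}(\Delta C)^{3/4}.
\end{align}
Its regularizers are time-invariant, and its smooth costs are quadratics with Hessian $\mu\mathbf I$. If $\Delta=1$, all nodes have the same smooth cost. There is also a sequence with these properties on which
\begin{align}\label{track}
\Ex\Big[\frac1N\sum_{t,i}\norm{\x_t^i-\x_t^\star}\Big]\ge2^{-13}\sqrt{\frac{\sigma T\Delta C}\mu}.
\end{align}
\end{thm}

The message length enters only through the logarithm in \eqref{range}. In high dimension, sending Hessians or any other message of polynomial length therefore does not help. Inequality \eqref{track} explains why Theorem~\ref{thmup} needs a different analysis from \cite{dixit}. There, the regret is bounded by a Lipschitz constant times the tracking error. With private regularizers, that route cannot give a rate below $\sqrt{TC}$.

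\begin{cor}\label{cor}
Let the network satisfy Assumptions \ref{anet} and \ref{asep} with $D\le4\Delta$, and let
\begin{align}\label{regime}
\frac M\mu\le C\le\frac{\sigma T}{\mu Dk_0^4}.
\end{align}
Let $b$ be at least the message length of Theorem~\ref{thmup}, and let $n$ and $\X$ be as in Theorem~\ref{thmlow}. Then the minimax expected regret over losses satisfying Assumptions \ref{asm}--\ref{alip} and $C_T\le C$ is
\begin{align*}
\Theta\Big(M(\sigma T/\mu)^{1/4}(DC)^{3/4}\Big).
\end{align*}
\end{cor}
\begin{IEEEproof}
By \eqref{regime}, $Dk_0(M/\mu+C)\le2Dk_0C\le2(\sigma T/\mu)^{1/4}(DC)^{3/4}$, so Theorem~\ref{thmup} gives the upper bound. Assumptions \ref{anet} and \ref{asep} force $\Delta\le D$, and \eqref{regime} forces $D\le T$. Hence $C$ lies in the range \eqref{range}, and Theorem~\ref{thmlow} gives the lower bound.
\end{IEEEproof}

The requirements on $b$ and $n$ are compatible. For instance, both hold with $b=n^2$ when $n$ is large enough. Two consequences deserve mention.

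\subsubsection{Worst-case $B$-connected networks}
Consider a bidirectional path whose links are available only in slots divisible by $B$. Let $\U$ and $\W$ be its first and last $\lceil N/4\rceil$ nodes. Assumption~\ref{asep} holds with $\Delta=(N+1-2\lceil N/4\rceil)B\ge NB/4$, while $D=NB$ is valid for every $B$-connected network. Thus, for $\sigma=M=\mu=1$ and $1\le C\le T/(NB)$, and with $b,n$ as in Corollary~\ref{cor}, the minimax regret over this class of networks is $\Theta(T^{1/4}(NBC)^{3/4})$.

\subsubsection{Where the logarithmic rate ends}
Fix $M,\mu,L$ and a $B$-connected network. Allow messages of sufficiently large polynomial length in $n$ and $T$, and let $\sigma$ and the budget $C\ge1$ depend on $T$. A regret of $\Oh(C\log T)$ is attainable uniformly in the dimension if and only if
\begin{align}
\sigma=\Oh\big(C\log^4(T)/T\big).
\end{align}
Sufficiency follows from \eqref{upper}, applied with $\max\{\sigma,M/T\}$ in place of $\sigma$. Necessity follows from \eqref{lower} with $\Delta=1$. For a bounded path length, the rate of \cite{dixit} thus tolerates private regularizers of size $1/T$, up to logarithmic factors, and no larger.

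\section{Conclusion}\label{secconc}
Nearly centralized dynamic regret over a dynamic graph depends on the non-smooth part of the objective being shared. In high dimension and with bounded messages, fixed private regularizers already force a regret of order $(\sigma T)^{1/4}C_T^{3/4}$. Anchored OGD attains this order in the regime of Corollary~\ref{cor}. We have not determined the smallest dimension in which the lower bound holds. The hard regularizers also have long descriptions, so the lower bound does not cover penalties, such as weighted $\ell_1$ norms, that can simply be transmitted. Finally, the algorithm solves a local convex problem at every solver step, and we leave open whether one gradient and one proximal evaluation per slot suffice for the same bound.

\appendices
\section{Proof of Lemma \ref{lemsolve}}\label{appsolve}
We use the following case of \cite[Proposition 2]{schmidt}. Let $\Phi$ be the sum of a convex function with $L'$-Lipschitz gradient and a closed proper convex function on a Euclidean space, and let $\Y_\star$ minimize $\Phi$. Consider the accelerated proximal gradient method with step $1/L'$, momentum $\frac{j-1}{j+2}$, exact proximal steps, and gradient errors of norm at most $\epsilon'$. For $j\ge1$, its iterates satisfy
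\begin{align}
&\Phi(\Y_j)-\Phi(\Y_\star)\nonumber\\
&\qquad\le\frac{2L'}{(j+1)^2}\Big(\norm{\Y_0-\Y_\star}+\frac{j(j+1)\epsilon'}{L'}\Big)^2.\label{slb}
\end{align}

Equip the tuples $\Y=(\y^1,\dots,\y^N)$ with the inner product $\frac1N\sum_i\ip{\y^i,\z^i}$, and write $\bar\y$ for the mean of the components. Let
\begin{align*}
\Phi(\Y):=\psi^*(-\bar\y)+\frac1N\sum_i\chi^i(\y^i),
\end{align*}
where $\psi^*$ is the convex conjugate of $\psi$. Since $\psi$ is $\mu$-strongly convex, $X$ is $(1/\mu)$-Lipschitz. Every component of the gradient of the first term equals $-X(\bar\y)$. Hence \eqref{dual} is the above method with $L'=1/\mu$ and $\epsilon'=\epsilon/\mu$.

Let $\x^\star$ minimize the frozen loss $\ell$ over $\X$. By optimality, there are $\boldsymbol\zeta^i\in\partial r^i(\x^\star)$ such that the vectors
\begin{align*}
\y_\star^i:=\nabla f^i(\x^\star)-\mu\x^\star+\boldsymbol\zeta^i
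\end{align*}
satisfy $-\bar\y_\star\in\partial\psi(\x^\star)$. Their norms are at most $M+\mu R+\sigma\le4M$. We have $\chi^i(\y)\ge\ip{\y,\x^\star}-\phi^i(\x^\star)$ for all $\y$, with equality at $\y_\star^i$ because $\phi^i$ is convex on $\X$. Therefore
\begin{align}
\Phi(\Y)+\ell(\x^\star)&\ge\psi^*(-\bar\y)+\ip{\bar\y,\x^\star}+\psi(\x^\star)\nonumber\\
&\ge\frac\mu2\norm{X(\bar\y)-\x^\star}^2.\label{gap}
\end{align}
The second step holds because the $\mu$-strongly convex function $\psi+\ip{\bar\y,\cdot}$ attains its minimum $-\psi^*(-\bar\y)$ at $X(\bar\y)$. The left side of \eqref{gap} vanishes at $\Y_\star$, so $\Y_\star$ minimizes $\Phi$.

Consider a run of length $J\le T$ with $\norm{\Y_0-\Y_\star}\le E$, where $E\ge\sigma$. By \eqref{slb} and \eqref{gap}, its output $\tilde\x$ satisfies
\begin{align}\label{run}
\norm{\tilde\x-\x^\star}\le\frac{2E}{\mu J}+\frac{2(J-1)\epsilon}\mu+\frac\epsilon\mu\le\frac{3E}{\mu J}.
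\end{align}
Here the term $\epsilon/\mu$ comes from the final average, and we used $2J^2\epsilon\le\sigma$. For $J=1$, \eqref{run} follows directly from the Lipschitz continuity of $X$.

The first run admits $E=4M$. The map $\x\mapsto\nabla f^i(\x)-\mu\x$ is $L$-Lipschitz on $\X$, as follows by expanding the square and using strong convexity. A restart from $\tilde\x$ therefore has $\norm{\Y_0-\Y_\star}\le L\norm{\tilde\x-\x^\star}+\sigma$. By \eqref{run}, a run of length $J_0$ thus replaces $E$ by $E/4+\sigma$. After $\nu$ such runs,
\begin{align*}
E\le4^{1-\nu}M+4\sigma/3\le18\sigma.
\end{align*}
The last run has length $k-\nu J_0\ge k/2$, so its error is at most $108\sigma/(\mu k)=\delta_k$.\hfill$\blacksquare$

\section{Proof of Lemma \ref{lemblock} and Theorem \ref{thmup}}\label{appup}
\begin{IEEEproof}[Proof of Lemma \ref{lemblock}]
We omit the subscript $k$. By Lemma~\ref{lemsolve}, $\cc_\I$ is within $\delta$ of the minimizer at the start of $\I^-$. Hence $\norm{\xh_s-\xh_s^\star}+p_s\le3\delta+P_\I$ for $s\in\I$. If $\I$ is not calm, this is at most $4P_\I$, and \eqref{rho} gives the claim.

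Now let $\I$ be calm. Then $\xh_s^\star\in\X_\I$ for all $s\in\I$. Since the projection is non-expansive and $\norm{\g_s}\le G$,
\begin{align*}
2\alpha\ip{\g_s,\xh_s-\xh_s^\star}\le\norm{\xh_s-\xh_s^\star}^2-\norm{\xh_{s+1}-\xh_s^\star}^2+\alpha^2G^2.
\end{align*}
The initial squared distance is at most $4\delta^2$. The set $\X_\I$ has diameter at most $4\delta$, so replacing $\xh_s^\star$ with $\xh_{s+1}^\star$ within the block changes a squared distance by at most $8\delta p_s$. Summing over the block gives
\begin{align*}
\sum_{s\in\I}\ip{\g_s,\xh_s-\xh_s^\star}\le\frac{12\delta^2}{2\alpha}+\frac{\alpha G^2k}2=\frac{13}2G\delta\sqrt k.
\end{align*}
The vector $\g_s$ is within $\epsilon$ of a subgradient of $\hat\ell_s$ at $\xh_s$, and $\rho_s(\xh_s^\star)\le Gp_s$. Therefore
\begin{align*}
\rho_s(\xh_s)\le\ip{\g_s,\xh_s-\xh_s^\star}+4\delta\epsilon+Gp_s.
\end{align*}
Since $4k\epsilon\le G$, it follows that $\sum_{s\in\I}\rho_s(\xh_s)\le\frac{17}2G\lambda/\sqrt k$.

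Finally, $\rho_s$ is non-negative at every candidate, so the score increases by at most $\rho_s(\xh_s)+2\lambda\epsilon$ in round $s$. Since
\begin{align}\label{valerr}
2k\lambda\epsilon\le\frac{G\lambda}{2\sqrt k}\qquad(k\le T),
\end{align}
the score never exceeds $\tau_k$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thmup}]
In each round, a node contributes at most two vectors and one scalar per level. The vectors have norm at most $12M$, and the scalar has magnitude at most $GR$. A flooded message holds the contributions of at most $N$ nodes, which gives the stated length.

Fix one copy, and let $S_0$ be the number of its rounds that start by slot $T$. The first $k_0$ rounds cost at most $DGRk_0$, so we may assume that $S_0>k_0$. Then $S_0\le T/D$. Let $S<2S_0$ be the least number of the form $2^jk_0$ with $S\ge S_0$. We bound the regret of rounds $k_0+1,\dots,S$.

The active blocks that meet these rounds have levels $k\le S/2\le T$, and they form a forest under inclusion. The parent of a block is the active block of twice its length that contains it. The only root at level $k$ is $\{k+1,\dots,2k\}$. Each $p_s$ appears in at most two of the sums $P_\I$ at a given level, so
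\begin{align}\label{level}
\sum_{|\I|=k}P_\I\le2C_T.
\end{align}
Let $\mathcal B$ consist of the roots and of the active blocks whose parent is not calm. By \eqref{level}, at most $4kC_T/\lambda$ blocks of level $2k$ are not calm. Hence $\mathcal B$ has at most $1+\min\{S/k,8kC_T/\lambda\}$ blocks of level $k$. With $Z:=(\lambda S)^{1/4}C_T^{3/4}$, we obtain
\begin{align}
\Sigma:=\sum_{\I\in\mathcal B}\tau_{|\I|}
&\le9G\sum_k\Big(\frac\lambda{\sqrt k}+\min\Big\{\frac{\lambda S}{k^{3/2}},8C_T\sqrt k\Big\}\Big)\nonumber\\
&=\Oh(G\lambda+GZ).\label{Sigma}
\end{align}
Indeed, the two arguments of the minimum are both $\Oh(Z)$ where they cross, and the minimum decays geometrically on either side of that point.

We first bound $\underline\rho_s:=\min_k\rho_s(\xh_{s,k})$, the regret of the best candidate. If some calm block contains $s$, the longest such block belongs to $\mathcal B$. Otherwise, the block of level $k_0$ that contains $s$ is not calm. Lemma~\ref{lemblock}, \eqref{level}, and the non-negativity of $\rho_s$ give
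\begin{align}\label{best}
\sum_{s=k_0+1}^S\underline\rho_s\le\Sigma+8Gk_0C_T.
\end{align}

A selected block is either a root or has a discarded parent, so it belongs to $\mathcal B$ by Lemma~\ref{lemblock}. We sum $\rho_s$ at the played points over three kinds of rounds.

\emph{(i) The selected block has level $k_0$.} By Lemma~\ref{lemblock} and \eqref{level}, these rounds contribute at most $\Sigma+8Gk_0C_T$.

\emph{(ii) The selected block has level $k>k_0$ and survives the round.} The contribution of the round is at most $\underline\rho_s+2\lambda\epsilon$ plus the increase in the score of the block. Scores never decrease, so these increases total at most $\tau_k$ for each block. By \eqref{valerr} and \eqref{best}, these rounds contribute at most $3\Sigma+8Gk_0C_T$.

\emph{(iii) The selected block is discarded in the round.} This happens at most once per block, and only for blocks that are not calm. By Lemma~\ref{lemblock}, \eqref{rho}, and \eqref{level}, level $k$ contributes at most $G\min\{8C_T,RS/k\}$. There are at most $1+\log_2(M/\sigma)=\Oh(k_0)$ levels with $k\le M/\sigma$. For each remaining level, put $k':=k\sigma/M>1$. Then $RS/k\le\lambda S/k'$, and
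\begin{align*}
\min\{8C_T,\lambda S/k'\}\le8^{3/4}Z\,(k')^{-1/4}.
\end{align*}
These terms form a geometric series. The rounds of this kind therefore contribute $\Oh(Gk_0C_T+GZ)$.

Adding the contributions and multiplying by $D$, the regret of the copy is $\Oh(DG[k_0(R+C_T)+\lambda+Z])$. Since $\lambda\le54R$ and $S\le2T/D$, summing over the two copies gives \eqref{upper}.
\end{IEEEproof}

\section{Proof of Lemma \ref{lemgeom}}\label{appgeom}
The point $\x^\circ$ lies in $\K_\U\cap\K_\W$. It also lies in $\X$, since $\norm{\x^\circ}=\theta\sqrt{2K}\le M/(2\mu)$. In phase $q$, we can write $\ell_t=F+F_q$, where
\begin{align*}
F(\x)&:=\frac\mu2\norm\x^2-(4K-1)\mu\theta\ip{\e_1,\x}\\
&\qquad+\frac\sigma4\big(\dist(\x,\K_\U)+\dist(\x,\K_\W)\big),\\
F_q(\x)&:=h(\x)-\frac M{16}\ip{\e_{2q},\x}.
\end{align*}
We show that $\x^\circ$ minimizes both parts. For $1\le j<2K$, let
\begin{align*}
\bxi_j:=\mu\theta\big[(4K-2j)\e_j-(4K-2j-1)\e_{j+1}\big].
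\end{align*}
View $\bxi_j$ as a linear functional on layers $j$ and $j+1$. At the generating point of $\mathcal V_j$ indexed by $a_j$, its value is $\mu\theta^2$. For any other index $a$, we have $\ip{\vv_{a_j},\vv_a}\le\frac1{8K}$ and $\ip{\vv_{a_{j+1}},\vv_{\pi_j(a)}}\ge-\frac1{8K}$. The numbers $4K-2j$ and $4K-2j-1$ lie in $[0,4K]$, so the value at that point is at most $\mu\theta^2$.

Let $\bxi_\U$ and $\bxi_\W$ be the sums of the $\bxi_j$ over odd and even $j$, respectively. We have shown that $\ip{\bxi_\U,\x-\x^\circ}\le0$ on $\K_\U$. The summands of $\bxi_\U$ occupy disjoint layers, so $\norm{\bxi_\U}\le4K\mu\theta\sqrt{2K}\le\sigma/4$. Comparing an arbitrary $\x$ with its projection onto $\K_\U$ now gives
\begin{align}\label{cert}
\ip{\bxi_\U,\x-\x^\circ}\le\frac\sigma4\dist(\x,\K_\U).
\end{align}
The same holds for $\W$. Adding the coefficients layer by layer, we also have
\begin{align*}
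\bxi_\U+\bxi_\W=(4K-1)\mu\theta\,\e_1-\mu\x^\circ,
\end{align*}
which is the negative gradient of the quadratic part of $F$ at $\x^\circ$. Together with \eqref{cert}, this yields $F(\x)-F(\x^\circ)\ge\frac\mu2\norm{\x-\x^\circ}^2$.

For the second part, note that $(\norm{\x_{[2q]}}-\theta)_+=\norm{\x_{[2q]}-\Pi\x_{[2q]}}$. Hence
\begin{align*}
F_q(\x)-F_q(\x^\circ)\ge\frac M{16}\big(\theta-\ip{\vv_{a_{2q}},\Pi\x_{[2q]}}\big)\ge0.
\end{align*}
Thus $\x^\circ$ is the unique minimizer of $\ell_t$. If $\x$ does not name $a_{2q}$ in layer $2q$, the middle expression is at least $M\theta/64$.\hfill$\blacksquare$

\section{Proof of Lemma \ref{lempointer}}\label{apppointer}
The argument adapts the round-by-round analysis of pointer chasing in \cite{nisan}. Condition on the random bits of the algorithm. Give the odd tables $\pi^\U$ to the nodes of $\U$ and the even tables $\pi^\W$ to the nodes of $\W$ before the first slot, which can only help them.

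\emph{The record.} For each epoch in turn, we append $2K+1$ entries to a record:
\begin{itemize}
\item entry $1$ is $a_1$;
\item entry $2q$ is $a_{2q}$, together with the messages sent by $\U$ in phase $q$;
\item entry $2q+1$ is $a_{2q+1}$ (omitted if $q=K$), together with the messages sent by $\W$ in phase $q$.
\end{itemize}
Let $H_j$ be the record, including all earlier epochs, just before entry $j$ of the current epoch. We claim that
\begin{enumerate}
\item[(a)] entry $2q$ is a function of $(H_{2q},\pi^\U)$;
\item[(b)] entry $2q+1$ is a function of $(H_{2q+1},\pi^\W)$;
\item[(c)] the actions of $\W$ in phase $q$ are functions of $(H_{2q},\pi^\W)$.
\end{enumerate}

The prefix $H_{2q}$ determines all smooth costs and all messages of $\U\cup\W$ before phase $q$. The other nodes hold no table, so by induction on time it determines their earlier messages too. Within the phase, the actions and messages of a node depend only on the prior knowledge and the losses of that node and of the nodes that reach it within the first $\Delta-1$ slots.

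For a node of $\U$, none of these nodes lies in $\W$. Their prior knowledge and their losses are determined by $(H_{2q},\pi^\U)$, because $a_{2q}=\pi_{2q-1}(a_{2q-1})$. This proves (a). For a node of $\W$, none of these nodes lies in $\U$. If $\Delta>1$, their smooth costs all equal $\frac\mu2\norm\cdot^2$. This proves (c), and also (b), since $a_{2q+1}=\pi_{2q}(a_{2q})$. If $\Delta=1$, the single action of the phase precedes the arrival of the smooth cost, so (c) holds. The message may also depend on $a_{2q}$, but this pointer belongs to $H_{2q+1}$, so (b) holds as well.

Each entry is therefore either fresh randomness, or a function of the preceding record and of only one of $\pi^\U,\pi^\W$. Conditioning on such an entry preserves a product distribution. By induction, $\pi^\U$ and $\pi^\W$ are independent given any prefix of the record.

\emph{The record says little about a typical table entry.} The whole record holds at most $NTb$ message bits and $2T$ pointers. Its entropy is thus at most $I_0:=NTb+2T\log_2m$ bits. With $Y:=NTb\ge2T$, we have $I_0\le Y(1+4\log_2(5Y))\le21Y^2$ and $64K^2\le16Y^2$. Hence $64K^2I_0\le m$.

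Let $\omega_j(a)\in[0,1]$ be the total variation distance from uniform of the law of $\pi_j(a)$ given $H_j$. The values $\pi_j(1),\dots,\pi_j(m)$ are independent and uniform, so their mutual informations with $H_j$ sum to at most $I_0$. The inequalities of Pinsker and Jensen give
\begin{align}\label{pinsker}
\frac1m\sum_{a=1}^m\Ex[\omega_j(a)]\le\sqrt{\frac{I_0}m}\le\frac1{8K}.
\end{align}

\emph{The next pointer stays nearly uniform.} Let $\beta_j$ be the expected total variation distance from uniform of the law of $a_j$ given $H_j$. Clearly $\beta_1=0$. Fix $j<2K$. Given $H_j$, entry $j$ is independent of $\pi_j$. Indeed, it is fresh if $j=1$, and otherwise it is a function of the tables of the opposite parity. Since entry $j$ contains $a_j$, the law of $a_{j+1}$ given $H_{j+1}$ is the law of $\pi_j(a)$ given $H_j$, evaluated at $a=a_j$. Consequently,
\begin{align*}
\beta_{j+1}=\Ex[\omega_j(a_j)]\le\beta_j+\frac1m\sum_{a=1}^m\Ex[\omega_j(a)].
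\end{align*}
The inequality holds because, given $H_j$, the map $\omega_j$ is a fixed function with values in $[0,1]$. By \eqref{pinsker}, $\beta_j\le1/4$ for all $j\le2K$.

Finally, let $q\le q'$. By (c), the pointer that the action names in layer $2q'$, if there is one, is a function of $(H_{2q'},\pi^\W)$. By (a), $a_{2q'}$ is a function of $(H_{2q'},\pi^\U)$. The two are independent given $H_{2q'}$, so they agree with probability at most $1/m+\beta_{2q'}\le1/2$.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thmlow}}\label{applow}
Let $\Lambda:=\sigma T/(\mu\Delta C)$ and $K:=\lfloor\sqrt\Lambda\rfloor$. By \eqref{range}, $1\le\Lambda\le(T/\Delta)^2$. Hence $1\le K\le T/\Delta$, $K\ge\sqrt\Lambda/2$, and $QK\Delta\ge T/2$. Also, $2Kd=\Oh(\Lambda^{3/2}\log(NTb))$, so the instance fits in $\R^n$ if $c_0$ is large enough.

By Lemma~\ref{lemgeom}, the minimizer moves only between epochs. Every realization therefore satisfies
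\begin{align*}
C_T\le2Q\theta\sqrt{2K}\le\frac T{K\Delta}\cdot\frac\sigma{16\mu K}=\frac{C\Lambda}{16K^2}\le C.
\end{align*}
By Lemmas \ref{lemgeom} and \ref{lempointer}, each node of $\W$ has an expected optimality gap of at least $M\theta/128$ in each of $QK\Delta$ slots. All other terms of the regret are non-negative. Averaging over the random instance and the random bits, we obtain
\begin{align*}
\Ex[\Reg]\ge\frac14\cdot\frac T2\cdot\frac{M\theta}{128}=2^{-16}\frac{M\sigma T}{\mu K^{3/2}}\ge2^{-16}\frac{M\sigma T}{\mu\Lambda^{3/4}}.
\end{align*}
This is the right side of \eqref{lower}. Some realization of the tables and starting pointers attains at least this average.

For \eqref{track}, consider an action $\x$ of a node of $\W$ in phase $q$. Let $A\le K$ be the number of indices $q'\in\{q,\dots,K\}$ for which $\x$ does not name $a_{2q'}$ in layer $2q'$. Since $\Pi$ is non-expansive, each such layer of $\x$ is at distance at least $\theta/4$ from the same layer of $\x^\circ$. Therefore
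\begin{align*}
\norm{\x-\x^\circ}\ge\frac\theta4\sqrt A\ge\frac{\theta A}{4\sqrt K}.
\end{align*}
By Lemma~\ref{lempointer}, $\Ex[A]\ge(K-q+1)/2$, and these bounds sum over $q$ to at least $K^2/4$. The expected tracking error is thus at least
\begin{align*}
\frac14\cdot Q\Delta\cdot\frac{\theta K^{3/2}}{16}\ge2^{-13}\frac{\sigma T}{\mu K}\ge2^{-13}\sqrt{\frac{\sigma T\Delta C}\mu}.
\end{align*}
Choosing a realization that attains at least this average completes the proof.\hfill$\blacksquare$

\end{document}
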